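# Causal Meta-Mediation Analysis with Hidden Channels: Minimax Dose-Response Estimation From Many Small Experiments with Low-Rank Direct Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Online platforms want to know how a business outcome responds to a product metric that no experiment can set directly. Causal meta-mediation analysis answers this from summaries of past trials. It needs observed trial characteristics that remove the correlation between a treatment's direct effect and its effect on the metric. We determine what can be learned without them. Direct effects may run through $r$ hidden channels, which affect users in unknown ways and may depend arbitrarily on the effects on the metric. We assume a continuous metric and small effects on it that do not select users on their outcomes. These effects must be smooth in the user's baseline rank and vary across trials in $2r+1$ local directions.

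For $K$ trials with $2n$ units per arm and effects of size $\varepsilon$, the effective sample size is $N=K(n\varepsilon^2)^2/(1+n\varepsilon^2)$. If $K\varepsilon^2(1+n\varepsilon^2)\le N^{-1/(2s+4r+1)}$, the pointwise minimax rate for an $s$-smooth dose-response slope, $s\ge1$, is $N^{-s/(2s+4r+1)}$. Each hidden channel thus costs two derivatives. For $r\ge1$, the rate for integrals of the slope is $N^{-(s+1)/(2s+4r+1)}$ up to a logarithmic factor. With only $2r$ directions of variation, no estimator is uniformly consistent in this regime. The upper bounds need only binned summary statistics, and they come with honest confidence bands.

## 1 Introduction

A platform that tunes its algorithms for a metric $M$ hopes to raise a business outcome $Y$. The relevant object is the dose-response function (DRF) of $Y$ in $M$. The metric cannot be randomized, but many A/B tests move it a little. Those tests also change other things, so they have direct effects on $Y$.

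Wang, Yin, Li and Hong [22] proposed causal meta-mediation analysis (CMMA) for this problem. It regresses each trial's effect on $Y$ on its effects on powers of $M$ and on trial characteristics $H_k$. Their Assumption 3 makes direct effects independent of effects on $M$ given $H_k$. They note that it cannot be verified, that they have no systematic way to find $H_k$, and that its failure badly biases their estimator.

We ask what remains when $H_k$ is unobserved. Let $a_k(v)$ be the effect of trial $k$ on the metric among users of baseline rank $v$, and let $b(v)$ be the dose-response slope at that rank. For small effects, the effect on the outcome at rank $v$ is approximately

$$b(v)\,a_k(v)+\sum_{l=1}^r g_{kl}\lambda_l(v).$$

The second term describes $r$ hidden channels. Neither the intensities $g_{kl}$ nor the loadings $\lambda_l$ are known, and the $g_{kl}$ may be any functions of the $a_k$.

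Two slopes that differ by $\delta$ can be confused when $\delta(v)a_k(v)$ is a difference of two arrays of rank $r$. On a window of width $h$, Taylor's formula writes every smooth $a_k$ with $2r$ common terms, up to a relative error $h^{2r}$. Hidden channels can therefore absorb all but a fraction $h^{2r}$ of a local change in the slope. We prove that this is the worst they can do.

Our contributions are the following. They hold under the assumptions of Section 4, in the small-effect regimes stated with each theorem.

1. **A threshold.** Variation of the $a_k$ in $2r+1$ local directions permits consistent estimation of a nonparametric slope. Variation in $2r$ directions does not (Theorem 1).
2. **The minimax rate.** The pointwise rate is $N^{-s/(2s+4r+1)}$, even when each trial is too weak to detect its own effect. Root-$N$ estimation of DRF increments is impossible once $r\ge1$. Binned summaries attain the pointwise rate, and unit-level data cannot improve it (Theorems 2 and 3).
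3. **Adaptive inference.** One confidence band is valid for all direct effects with at most $r$ channels. Its width is optimal up to logarithms for each true number of channels. It reaches the valid-instrument rate, up to a logarithm, when all $r$ channels are strong and separated from the first stage (Theorems 2–4).

## 2 Literature Review

### 2.1 Mediation Analysis

The independence condition of CMMA is closely related to those of Kolesár et al. [15] and MR-Egger [7]. Other approaches to invalid instruments use a direct effect that is constant across subgroups [18], heteroskedasticity in a linear model [24], a point where the instrument leaves the treatment unchanged [10], or a second, excluded variable [8]. None of these treats direct effects with unknown low-rank heterogeneity.

Comparing arms at equal ranks of the mediator is a control-function idea [14]. Dong and Lee [11] study the resulting Wald ratio for a valid instrument, and Tian et al. [20] use ranked strata in Mendelian randomization. Our target is the local average response of Altonji and Matzkin [1].

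### 2.2 Meta-Analysis

Peysakhovich and Eckles [17] use many experiments as instruments. Bibaut et al. [6] remove weak-experiment bias and allow direct effects in a linear model, provided they are uncorrelated with the first stage. Van der Laan, Kallus and Bibaut [21] treat a nonparametric DRF with many weak experiments, but exclude direct effects. We allow a nonparametric slope, weak trials and correlated direct effects together. In exchange we restrict how trials move the metric, so the models are not nested.

### 2.3 Factor Models

The display in Section 1 is a regression with interactive fixed effects [5]. Comparing the regressor with arrays of rank $2r$ is standard there [16]. For a constant slope, Zhu [25] and Armstrong, Weidner and Zeleneev [4] obtain the parametric rate without strong factors, in balanced panels and under non-collinearity conditions. Our slope varies along an index in which the regressor is smooth. The regressor is therefore nearly of low rank on every short window, and the exponent changes. We know of no earlier result with this exponent. A similar cancellation governs rates in overfitted mixtures [13].

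The proofs borrow split-sample instruments [2], multiscale tests [12], a sublevel-set bound [9] and moment matching for Gaussian mixtures [23]. The threshold $2r+1$ echoes a classical condition in factor analysis [3].

## 3 Conceptual Framework

There are $K$ trials, each with a control arm $t=0$ and a treatment arm $t=1$.

**Definition 1.** Unit $i$ in trial $k$ has potential mediators and outcomes

$$M_i^t=q(V_i)+t\,\tau_{ik},\qquad Y_i^{(t,m)}=\mu_i(m)+t\,\gamma_{ik}+\theta_k+Y_i^*.$$

The baseline rank $V_i$ is uniform on $[0,1]$. The law of $(V_i,\mu_i)$ is the same in all trials. For a fixed constant $L\ge2$, the quantile function satisfies $1/L\le q'\le L$ and $|q''|\le L$. We write $Y_i^t=Y_i^{(t,M_i^t)}$.

This is the model of [22] with differentiable individual DRFs in place of polynomials, and with a common baseline distribution of the mediator. The confounder $Y_i^*$ may depend on $V_i$. We drop the index $i$ when convenient.

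The *profile* of trial $k$ and the *slope* are

$$a_k(v)=\mathbb E[\tau_k\mid V=v],\qquad b(v)=\mathbb E[\mu_i'(q(v))\mid V=v].$$

We assume $b\in\mathcal B$, the Hölder ball of order $s\ge1$ on $[0,1]$. With $\ell=\lceil s\rceil-1$, its members have derivatives of orders $0,\dots,\ell$ bounded by $L$, and the last is $(s-\ell)$-Hölder with constant $L$. In particular they are $L$-Lipschitz.

Fix a closed interval $\mathcal W\subset[0,1]$ of positive length. We measure errors by

$$\|\delta\|_\infty=\sup_{\mathcal W}|\delta|,\qquad \|\delta\|_*=\sup_{I\subset\mathcal W}\Big|\int_I\delta\Big|,$$

where $I$ ranges over intervals.

*Remark (the average DRF).* Suppose $\mu_i'$ is mean-independent of $V_i$, a version of Assumption 2 of [22]. Then $\mu=\mathbb E\mu_i$ satisfies $\mu(q(u'))-\mu(q(u))=\int_u^{u'}bq'$. Given $q$, the norm $\|\cdot\|_*$ therefore controls all DRF increments over $\mathcal W$. Our theorems about $b$ do not need this independence.

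## 4 Identification

### 4.1 Random Assignment

**Assumption 1.** Each arm consists of $2n$ independent draws of $(M^t,Y^t)$. Arms and trials are independent.

### 4.2 Small, Non-Selective Responses

**Assumption 2.** For some $\varepsilon\in(0,1]$ and all $k,t$:

- (a) $|\tau_k|\le\varepsilon$.
- (b) $\mathbb E[Y^t\mid V,\tau_k]$ is within $L\varepsilon$ of an $L$-Lipschitz function of $V$, which may depend on $k$ and $t$.
- (c) $\big|\mathbb E[\mu_i(M^1)-\mu_i(M^0)\mid V]-b(V)a_k(V)\big|\le L\varepsilon^2$.
- (d) Given $M^t$, the residual $Y^t-\mathbb E[Y^t\mid M^t]$ is sub-Gaussian with variance proxy $L^2$.

Part (b) says that, among users of equal baseline rank, the response $\tau_k$ says little about the outcome. Part (c) holds if $|\mu_i''|\le L$ and $\mu_i'(M^0)$ is uncorrelated with $\tau_k$ given $V$. Treatments need not preserve ranks, and direct effects need not be small.

### 4.3 Hidden Channels

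**Assumption 3.** There are vectors $g_k\in\mathbb R^r$ and a bounded measurable function $\lambda:[0,1]\to\mathbb R^r$ such that

$$\mathbb E[\gamma_k\mid V=v]=g_k^\top\lambda(v)+\xi_k(v).$$

The $\xi_k$ are independent, mean-zero random functions with $|\xi_k|\le Ln^{-1/2}$. The law of $(V,\tau_k)$ does not depend on them. This display and Assumptions 1 and 2 hold conditionally on $\xi=(\xi_k)$.

The mean model $H_k^\top\pi$ of [22] is the case $g_k=H_k$, $\lambda\equiv\pi$. Here $H_k$ is unobserved and its coefficient may vary with the user. The term $\xi_k$ allows further idiosyncratic direct effects, of any rank, of the order of a trial's standard error.

### 4.4 Relevance Condition

**Assumption 4.** Each $a_k$ has $2r+1$ continuous derivatives bounded by $L\varepsilon$. For some $\kappa>0$, all $v\in\mathcal W$ and all $x\in\mathbb R^{2r+1}$,

$$\frac1K\sum_{k=1}^K\Big(\sum_{j=0}^{2r}x_j\,a_k^{(j)}(v)\Big)^2\ge\kappa\varepsilon^2|x|^2.$$

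For $r=0$ this says that trials move the metric at each rank. For $r=1$, the level, slope and curvature of the profiles must not be collinear across trials.

Let $\mathcal P_r$ be the class of models with $b\in\mathcal B$ that satisfy Assumptions 1–4.

### 4.5 Identification of the Slope

Define

$$N=\frac{K(n\varepsilon^2)^2}{1+n\varepsilon^2},\qquad h_*=K\varepsilon^2(1+n\varepsilon^2).$$

The first is the effective sample size. The second is the scale below which our first-order expansion of the trials is less accurate than the sampling noise. Constants $c,C$ never depend on $K$, $n$ or $\varepsilon$.

**Theorem 1 (Threshold).** *Let $N\to\infty$ and $h_*\to0$.*

*(a) There is an estimator with $\|\hat b-b\|_\infty\to0$ in probability, uniformly over $\mathcal P_r$.*

*(b) Take any profiles with $|a_k|\le\varepsilon$ whose restrictions to a fixed interval span at most $2r$ dimensions. There are two models with these profiles that satisfy Assumptions 1–3 and $b\in\mathcal B$. Their slopes differ by a fixed amount at the midpoint of the interval, and the total variation distance between their data laws tends to zero.*

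Part (b) covers every collection of at most $2r$ trials. For $r\ge1$ it also covers any number of pure location shifts.

Assumption 4 is close to necessary. Suppose its quadratic form is singular throughout an interval. Then on a subinterval all $a_k$ solve one linear differential equation of order at most $2r$, and part (b) applies.

## 5 Estimation and Hypothesis Testing

### 5.1 Estimation

Fix an integer $p$, sufficiently large in terms of $L,\kappa,r$. Take $J$ bins with $N^{2/3}\le J\le N$, and assume for convenience that $p$ divides $J$ and $J$ divides $n$. Write $B_j=((j-1)/J,j/J]$. A *grid interval* is a union of consecutive bins.

**Algorithm 1.**

1. Split each arm at random into halves. Sort each half by $M$, breaking ties at random. Cut it into $J$ equal bins and record the bin means of $M$ and $Y$.
2. In the first halves, for $X\in\{M,Y\}$, let $D_k^X(I)$ be $1/J$ times the sum of the treated-minus-control bin means over a grid interval $I$.
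3. In the second halves, let $Z_k\in\mathbb R^p$ contain the treated-minus-control means of $M$ over $p$ equal ranges of ranks.
4. For $f\in\mathcal B$, form
$$e_f(I)=\frac1{K\varepsilon^2}\sum_kZ_k\Big[D_k^Y(I)-\sum_{B_j\subset I}f(j/J)\,D_k^M(B_j)\Big].$$
5. For a family $\mathcal I$ of grid intervals, minimize over linear subspaces $S\subset\mathbb R^p$:
$$Q(f)=\min_{\dim S\le r}\ \max_{I\in\mathcal I}\ |I|^{-1/2}\operatorname{dist}(e_f(I),S).$$
6. Return a minimizer $\hat b$ of $Q$ over $\mathcal B$ and the set $\mathcal C=\{f\in\mathcal B:Q(f)\le C_0\eta\}$.

Here $C_0=C_0(L,p,\alpha)$ is the constant of Lemma 2. We use two versions.

- The *global version* takes all grid intervals in $\mathcal W$ of length at least $h_0=\max\{h_*,N^{-1/3}\}$, and $\eta=\sqrt{\log N/N}$.
- The *local version* at $v_0\in\mathcal W$ takes $R$ consecutive grid intervals in $\mathcal W$ that cover $v_0$, and $\eta=N^{-1/2}$. Their common length lies in $[h,2h]$, with $h$ as in Theorem 2. The constant $R$ comes from Lemma 4.

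**Theorem 2 (Upper bounds).** *Consider a model in $\mathcal P_r$ for which Assumption 3 holds with $r_0\le r$ channels. Put*

$$\rho=r+r_0,\qquad h=\max\{h_*,\ \eta^{2/(2s+2\rho+1)}\}.$$

*If $h$ is below a constant, then with probability at least $1-\alpha$ both $b$ and $\hat b$ lie in $\mathcal C$, and every $f\in\mathcal C$ satisfies the following.*

- *Global version: $\|f-b\|_\infty\le Ch^s$, and $\|f-b\|_*\le Ch^{s+1}$ if $r\ge1$.*
- *Local version: $|f(v_0)-b(v_0)|\le Ch^s$.*

The global version does not use $r_0$.

**Theorem 3 (Lower bounds).** *Let $\mathcal W\subset(0,1)$ have $v_0$ in its interior, let $h_*\le1$, and let $N$ be large. Fix $\alpha\in(0,1/3)$ and any profiles that satisfy Assumption 4, $|a_k|\le\varepsilon$ and $a_k(0)=a_k(1)=0$. For $r_0\le r$ put $h=N^{-1/(2s+2r+2r_0+1)}$. The following hold even with unit-level data.*

*(a) Take $r_0=r$. Every estimator misses $b(v_0)$ by at least $ch^s$, with probability at least $1/3$, in some model of $\mathcal P_r$.*

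*(b) Every confidence interval for $b(v_0)$ with coverage $1-\alpha$ over $\mathcal P_r$ has length at least $ch^s$, with probability at least $1-3\alpha$, in some model with $r_0$ channels.*

*Both statements hold for $\int_{\mathcal W}b$ with $ch^{s+1}$. The models used have the given profiles up to sign, a DRF shared by all units, and Gaussian noise.*

Such profiles exist if $K\ge2r+1$ and $\kappa$ is small enough given $r$ and $\mathcal W$. Take $a_k(v)=c\,\varepsilon(1-v)v^{1+j}$ with $j=k\bmod(2r+1)$. The Wronskian of these $2r+1$ functions is a nonzero multiple of $(v(1-v))^{2r+1}$.

**Corollary 1 (Minimax rate).** *In the setting of Theorem 3, suppose $h_*\le N^{-1/(2s+4r+1)}$. The minimax rate in probability over $\mathcal P_r$ for $b(v_0)$ is*

$$N^{-s/(2s+4r+1)}.$$

*For $r\ge1$, the rate in $\|\cdot\|_*$ is $N^{-(s+1)/(2s+4r+1)}$ up to a power of $\log N$.*

The first rate is that of estimating the $2r$-th derivative of an $(s+2r)$-smooth regression function [19]. The case $r=0$, which includes valid instruments, gives $N^{-s/(2s+1)}$. When effects are as large as their standard errors, so that $n\varepsilon^2=1$, we have $N=K/2$. The condition on $h_*$ then holds whenever $n\ge2K^{4/3}$.

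### 5.2 Hypothesis Testing

Coverage of $\mathcal C$ does not use Assumption 4. Rejecting when $\mathcal C$ is empty is therefore a level-$\alpha$ test of Assumptions 1–3 and $b\in\mathcal B$.

The slow rates come from channels that are faint and localized. Strong channels reveal themselves. Let $\zeta_k\in\mathbb R^p$ contain the averages of $a_k$ over $p$ equal cells of $[0,1]$, and put

$$z(v)=\frac1{K\varepsilon^2}\sum_k\zeta_k\,a_k(v),\qquad \bar G=\frac1{K\varepsilon^2}\sum_k\zeta_k\,g_k^\top.$$

**Theorem 4 (Strong channels).** *Consider a model in $\mathcal P_r$, $r\ge1$, with $|g_k|\le L\varepsilon$ and $|\lambda|\le L$. Suppose the following matrices have smallest singular value at least a fixed $\kappa_0>0$:*

- *$[z(v),\bar G]$, for every $v\in\mathcal W$;*
- *$[\int_{I_1}\lambda,\dots,\int_{I_r}\lambda]$, for some intervals $I_1,\dots,I_r\subset\mathcal W$.*

*If $N$ is large and $h_*\le(\log N/N)^{1/(2s+1)}$, then with probability at least $1-2\alpha$ every $f$ in the global set $\mathcal C$ satisfies*

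$$\|f-b\|_\infty\le C(\log N/N)^{s/(2s+1)},\qquad\|f-b\|_*\le C\sqrt{\log N/N}.$$

For example, these conditions hold for $r=1$ with quadratic profiles satisfying Assumption 4, $\lambda\equiv1$ and $g_k=a_k''$. Then $\bar G=z''$, and the proof of Lemma 3 gives the first singular-value bound. In this example the direct effect is a deterministic function of the first stage.

## 6 Application

Wang et al. compare metrics by the gain from a 10% increase. To first order, raising the metric by 10% for users with ranks in $\mathcal W$ gains $0.1\int_{\mathcal W}bq$. Given $q$, the range of this integral over $\mathcal C$ is an honest confidence interval. Its length is at most $C\sup_{f\in\mathcal C}\|f-b\|_*$. For each candidate metric, all other pathways must satisfy Assumption 3.

Some metrics have atoms, and some treatments select users on their outcomes. One can then sort by a continuous pre-treatment score instead. Let $V$ be its rank and put $b(v)=\mathbb E[\mu_i'(M^0)\mid V=v]$. Drop the requirement $M^0=q(V)$, and let the law of $(V,M^0,\tau_k)$ be free of $\xi$. Impose Assumptions 2(b) and 2(d) on both $M^t$ and $Y^t$, conditioning on $V$ alone.

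Lemma 1 below then holds with $U=V$. Theorems 2 and 4 follow unchanged, because their proofs use the sampling model only through that lemma. For linear DRFs $\mu_i(m)=\beta_im$ and $\mathcal W=[0,1]$, the integral $\int b$ is $\mathbb E\beta_i$, the parameter of Theorem 1 in [22]. We do not claim lower bounds for this variant.

## 7 Conclusion

Trial characteristics need not be observed if direct effects run through few channels and trials move the metric in enough ways. In the small-effect model studied here, $r$ channels require $2r+1$ directions of variation and cost $2r$ derivatives in the worst case.

Three limits remain. The uniform and integrated bounds match only up to logarithms. We do not claim optimality when $h_*$ exceeds the optimal bandwidth. The constants are not tuned for practice, and we report no simulations.

## Appendix A: The Summary Statistics

Put $\bar\varepsilon^2=\varepsilon^2+1/n$. Then $N=Kn\varepsilon^4/\bar\varepsilon^2$ and $h_*=Kn\varepsilon^2\bar\varepsilon^2$, so

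$$\sqrt{h_*/N}=\bar\varepsilon^2/\varepsilon\ge\bar\varepsilon,\qquad Kn\varepsilon^4\le h_*,\qquad Kn\varepsilon^2\ge N.\tag{1}$$

We assume $N\ge3$ and $h_*\le1$. Hence $\bar\varepsilon^2\le1/N$ and $\varepsilon^2\le h_*$. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

**Lemma 1.** *For each grid interval $I$ there is a function $w_I\ge0$, the same for all trials, with $\int w_I=|I|$ and $\int|w_I-1_I|\le n^{-1/2}$. With $\lambda_I=\int w_I\lambda$, and conditionally on $\xi$,*

$$\mathbb ED_k^M(I)=\int_Ia_k+O(\varepsilon\bar\varepsilon),$$

$$\mathbb ED_k^Y(I)=\int_Iba_k+g_k^\top\lambda_I+\int w_I\xi_k+O(\varepsilon\bar\varepsilon),$$

$$\|D_k^X(I)-\mathbb ED_k^X(I)\|_{\psi_2}\le C\sqrt{(|I|+\varepsilon^2)/n},\qquad X\in\{M,Y\}.$$

*Proof.* Let $U$ be a unit's population rank within its own arm, randomized at atoms so that it is uniform. In the control arm $U=V$. In the treated arm, $|\tau_k|\le\varepsilon$ places $U$ between $F(M^0-2\varepsilon)$ and $F(M^0+2\varepsilon)$, where $F$ is the distribution function of $M^0$. Thus $|U-V|\le2L\varepsilon$.

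*Means.* Let $I=(u,u']$. An arm's contribution to $D_k^X(I)$ is

$$T=\frac1n\sum_{nu<i\le nu'}X_{[i]},$$

where $X_{[i]}$ belongs to the unit with the $i$-th smallest $U$. By exchangeability, $\mathbb ET=\mathbb E[w_I(U)X]$ with

$$w_I(v)=\mathbb P\{nu\le\mathrm{Bin}(n-1,v)<nu'\}=\mathbb P(\beta_u\le v)-\mathbb P(\beta_{u'}\le v).$$

Here $\beta_u\sim\mathrm{Beta}(nu,n-nu)$, degenerate if $u\in\{0,1\}$. It has mean $u$ and $\mathbb E|\beta_u-u|\le1/(2\sqrt n)$. This gives the stated properties of $w_I$.

For both $X=M$ and $X=Y$, the mean $\mathbb E[X^1\mid V,\tau_k]$ is within $C\varepsilon$ of an $L$-Lipschitz function $\phi(V)$. For any threshold $y\in[0,1]$, the variable $1\{U\ge y\}-1\{V\ge y\}$ has mean zero and vanishes unless $|V-y|\le2L\varepsilon$. Therefore

$$\mathbb E\big[(1\{U\ge y\}-1\{V\ge y\})X^1\big]=\mathbb E\big[(1\{U\ge y\}-1\{V\ge y\})(X^1-\phi(y))\big]=O(\varepsilon^2).$$

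Averaging over $y=\beta_u$ and $y=\beta_{u'}$ gives $\mathbb E[w_I(U)X^1]=\mathbb E[w_I(V)X^1]+O(\varepsilon^2)$. Hence

$$\mathbb ED_k^X(I)=\int w_I(v)\,\mathbb E[X^1-X^0\mid V=v]\,dv+O(\varepsilon^2).$$

Apply Assumptions 2(c) and 3. Replacing $w_I$ by $1_I$ in the terms $a_k$ and $ba_k$ costs $O(\varepsilon n^{-1/2})$.

*Fluctuations.* In either arm, $\mathbb E[X\mid U]=\phi(U)+\chi(U)$ with $\phi$ Lipschitz and $|\chi|\le C\varepsilon$. We split $T$ into three parts.

- Given the ranks, the residuals $X-\mathbb E[X\mid U]$ are independent, centered and sub-Gaussian. They contribute $C\sqrt{|I|/n}$.
- The $\phi$ part is within $L|I|\max_i|U_{(i)}-i/n|$ of a constant. By the Dvoretzky–Kiefer–Wolfowitz inequality it contributes $C|I|/\sqrt n$.
- Changing one unit changes the set of the $j$ smallest ranks by at most one exchange. So it changes the $\chi$ part by at most $C\varepsilon/n$. By McDiarmid's inequality this part contributes $C\varepsilon/\sqrt n$. ∎

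Let $G=(K\varepsilon^2)^{-1}\sum_kZ_kg_k^\top$. Its rank is at most the true number of channels.

**Lemma 2.** *Under Assumptions 1–3 and $b\in\mathcal B$, for either version of the algorithm, the following holds with probability at least $1-\alpha$. For all $f\in\mathcal B$ and $I\in\mathcal I$,*

$$\Big|e_f(I)-\int_I(b-f)z-G\lambda_I\Big|\le C_0\eta\sqrt{|I|}.\tag{2}$$

*Proof.* Lemma 1 gives $\mathbb EZ_k=\zeta_k+O(\varepsilon\bar\varepsilon)$ and $\mathbb E|Z_k-\mathbb EZ_k|^2\le C/n$. Put $\tilde z=(K\varepsilon^2)^{-1}\sum_kZ_ka_k$. By independence and (1),

$$\mathbb E\|\tilde z-z\|_{L^2}^2\le C\big(\bar\varepsilon^2+(Kn\varepsilon^2)^{-1}\big)\le C/N.$$

By Markov's inequality, with probability at least $1-\alpha/2$,

$$K^{-1}\sum_k|Z_k|^2\le C\bar\varepsilon^2,\qquad\|\tilde z-z\|_{L^2}\le CN^{-1/2}.$$

Condition on such $Z_k$. They are independent of $\xi$ and of the first halves.

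Multiply the expansions of Lemma 1 by $Z_k/(K\varepsilon^2)$ and sum over $k$. For any grid interval $I'$, the errors are as follows.

- The biases total at most $C\bar\varepsilon^2/\varepsilon=C\sqrt{h_*/N}$.
- The centered errors are independent over $k$ given $\xi$. Their sum has $\psi_2$ norm at most $C\sqrt{(|I'|+\varepsilon^2)/N}$.
- The $\xi_k$ terms are independent and centered. Their sum has $\psi_2$ norm at most $C|I'|/\sqrt N$.

Fix $I\in\mathcal I$, so that $|I|\ge h_*\ge\varepsilon^2$. The $Y$ part of $e_f(I)$ differs from $\int_Ib\tilde z+G\lambda_I$ by a vector of $\psi_2$ norm at most $C\sqrt{|I|/N}$. For each grid interval $I'\subset I$, the same bound holds for

$$E(I')=(K\varepsilon^2)^{-1}\sum_kZ_kD_k^M(I')-\int_{I'}\tilde z.$$

Summation by parts gives

$$\sup_{f\in\mathcal B}\Big|\sum_{B_j\subset I}f(j/J)E(B_j)\Big|\le L|E(I)|+\frac LJ\sum_{I'}|E(I')|,$$

where $I'$ runs over the initial grid segments of $I$. By the triangle inequality, the right side has $\psi_2$ norm at most $C\sqrt{|I|/N}$.

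Replacing the step function $f(j/J)$ by $f$ costs $C\sqrt{|I|}/J$. Replacing $\tilde z$ by $z$ costs $C\sqrt{|I|/N}$. Both bounds follow from Cauchy–Schwarz. A union bound over $\mathcal I$ finishes the proof, since $|\mathcal I|\le N^2$ in the global version and $|\mathcal I|=R$ in the local one. ∎

## Appendix B: Proofs of Theorem 2 and Theorem 1(a)

We will use integration by parts in the form

$$\Big|\int_I\varphi\psi\Big|\le\big(\sup_I|\psi|+\mathrm{TV}_I(\psi)\big)\sup_{I'\subset I}\Big|\int_{I'}\varphi\Big|.\tag{3}$$

Under Assumption 4, $z$ and its first $2r+1$ derivatives are bounded by a constant.

**Lemma 3.** *For $p$ large enough there are constants $d,\kappa'>0$ with the following property. Let $W\subset\mathcal W$ be an interval of length at most $d$. Let $S'\subset\mathbb R^p$ be a subspace of dimension at most $\rho\le2r$. Then there are a unit vector $P\perp S'$ and an index $j\le\rho$ such that $\pi=P^\top z$ satisfies $|\pi^{(j)}|\ge\kappa'$ on $W$.*

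*Proof.* Fix $v\in W$ and a unit vector $x\in\mathbb R^{2r+1}$. Write $\partial_xa=\sum_jx_ja^{(j)}(v)$.

Take $2r+1$ consecutive cells of length $1/p$ that cover $v$. Averages over these cells determine a polynomial of degree $2r$. By scaling, there is a vector $u$ supported on these cells, with $|u|\le Cp^{2r}$, that recovers $\partial_xa$ from the cell averages of any such polynomial $a$. Taylor's theorem then gives

$$u^\top\zeta_k=\partial_xa_k+O(\varepsilon/p).$$

The constants here do not depend on $p$. For $p$ large, Assumption 4 yields

$$u^\top\partial_xz=\frac1{K\varepsilon^2}\sum_k(u^\top\zeta_k)\,\partial_xa_k\ge\kappa-C/p\ge\kappa/2.$$

So the matrix $[z(v),z'(v),\dots,z^{(2r)}(v)]$ has smallest singular value at least a constant $\kappa_1>0$.

Its first $\rho+1$ columns span a space of dimension $\rho+1$. That space contains a unit vector $P\perp S'$, and for this vector $\sum_{j\le\rho}\pi^{(j)}(v)^2\ge\kappa_1^2$. Thus one derivative is bounded away from zero at $v$. It is Lipschitz, so the bound persists on $W$ if $d$ is small. ∎

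If $j\ge1$, Rolle's theorem shows that $\pi$ is monotone on each of at most $j$ pieces of $W$. Also

$$|\{v\in W:|\pi(v)|\le t\}|\le Ct^{1/j}.\tag{4}$$

Indeed, a set of measure $m$ contains $j+1$ points at mutual distance at least $m/(j+1)$. The divided difference of $\pi$ at these points has modulus at least $\kappa'/j!$ and at most $Ctm^{-j}$.

**Lemma 4.** *Let $\pi$ be bounded and Lipschitz on $W$, with $|\pi^{(j)}|\ge\kappa'$ for some $j\le\rho$. Let $\delta$ be a difference of two members of $\mathcal B$, and let $h$ be small. There is a constant $R$ such that the following hold.*

*(a) If $|\int_I\delta\pi|\le Ch^{s+\rho+1}$ for each of $R$ consecutive cells $I\subset W$ of length $h$, then $|\delta|\le C'h^s$ on their union.*

*(b) If $\rho\ge1$ and $|\int_I\delta\pi|\le Ch^{s+\rho+1/2}\sqrt{|I|+h}$ for all intervals $I\subset W$, then $|\int_I\delta|\le C'h^{s+1}$ for all such $I$.*

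*Proof.* Put $t_0=\kappa'h^\rho/2$ and $A=\{|\pi|\le t_0\}$. If $j=0$, the set $A$ is empty. Otherwise it consists of at most $\rho$ intervals, of total length at most $Ch$ by (4). So $A$ meets at most a constant number $R_1$ of cells.

(a) Take $R=R_1+2\ell+1$. On a cell that misses $A$, the function $\pi$ has constant sign and modulus above $t_0$. The mean value theorem for integrals gives a point of that cell with $|\delta|\le Ch^s$.

There are at least $2\ell+1$ such cells. Taking every other one gives $\ell+1$ such points, with mutual distances between $h$ and $Rh$. On the union of the cells, $\delta$ is within $Ch^s$ of a polynomial of degree $\ell$. Lagrange interpolation at these points proves (a).

(b) If $j=0$, apply (3) with $\varphi=\delta\pi$ and $\psi=1/\pi$. The bound is $Ch^{s+\rho+1/2}\le Ch^{s+1}$.

Now let $j\ge1$. By (a), $|\delta|\le Ch^s$ on $W$, so $A$ contributes at most $Ch^{s+1}$. Split the rest into the sets $\{2^it_0<|\pi|\le2^{i+1}t_0\}$ for $i\ge0$. Each consists of at most $2\rho$ intervals on which $\pi$ is monotone and of constant sign. Since $\pi$ is bounded, (4) shows that their total length is at most $C2^{i/\rho}h$. By (3), the $i$-th set contributes at most

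$$C(2^ih^\rho)^{-1}\,h^{s+\rho+1/2}\,(2^{i/\rho}h)^{1/2}=C\,2^{-i(1-1/(2\rho))}h^{s+1}.$$

These bounds are summable in $i$. ∎

**Proof of Theorem 2.** Work on the event (2). Taking $f=b$ and letting $S$ be the column space of $G$ shows that $b\in\mathcal C$. Hence $\hat b\in\mathcal C$ as well.

Let $f\in\mathcal C$, let $S$ attain $Q(f)$, and put $\delta=b-f$. The sum of $S$ and the column space of $G$ has dimension at most $\rho$. Apply Lemma 3 to this sum on a window $W$. Multiplying (2) by $P^\top$ gives

$$\Big|\int_I\delta\pi\Big|\le2C_0\eta\sqrt{|I|},\qquad I\in\mathcal I.\tag{5}$$

Note that $\eta\le h^{s+\rho+1/2}$. In the local version, Lemma 4(a) now gives the claim.

In the global version, rounding an interval to the grid costs $O(1/J)$, and $1/J\le\sqrt{h_0/N}$. An interval shorter than $h_0$ is a difference of two intervals in $\mathcal W$ with lengths between $h_0$ and $3h_0$. So (5) extends to all intervals in $\mathcal W$, with right side $C\eta\sqrt{|I|+h_0}$. Since $s\ge1$, we have $h_0\le h$. Apply Lemma 4 on each of finitely many windows of fixed length that cover $\mathcal W$. ∎

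Theorem 1(a) follows because $h\to0$.

## Appendix C: Proofs of Theorem 3 and Theorem 1(b)

**Construction.** Put $\rho=r+r_0$ and $x=n\varepsilon^2$. Take $q(v)=v$ and $\tau_k=\sigma_ka_k(V)$, where the $\sigma_k$ are independent uniform signs drawn by a prior. Assumption 4 holds for every choice of signs. For large $N$, the map $v\mapsto v+\sigma_ka_k(v)$ is an increasing bijection of $[0,1]$. So $M^1$ has density $1+O(\varepsilon)$.

Let $\omega\ge0$ be smooth and supported in $[-1,1]$, with $\omega(0)=1$. For a small constant $c$, set

$$\delta(v)=ch^s\,\omega\big((v-v_0)/h\big),\qquad \Phi(m)=\int_0^m\delta.$$

Expand $a_k$ at $v_0$ as $a_k=A_k+B_k+R_k$. Here $A_k$ contains the Taylor terms of degrees $0,\dots,r_0-1$, and $B_k$ contains those of degrees $r_0,\dots,\rho-1$. On the support of $\delta$ we have $|R_k|\le C\varepsilon h^\rho$ and $|R_k'|\le C\varepsilon$.

With $e\sim N(0,1)$ independent of $V$, and $\theta_k=0$, define two models:

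| Model | $\mu_i$ | $Y^*$ | $\gamma_k$ |
|---|---|---|---|
| 0 | $0$ | $e$ | $\sigma_k\delta(V)A_k(V)$ |
| 1 | $\Phi$ | $e-\Phi(V)$ | $-\sigma_k\delta(V)B_k(V)$ |

They have $r_0$ and $r$ channels, with loadings $\delta(v)(v-v_0)^j$. For small $c$ both lie in $\mathcal P_r$. Their slopes differ by $ch^s$ at $v_0$, and their integrals over $\mathcal W$ differ by $ch^{s+1}\int\omega$. The control arms have the same law in both models, as do all mediator values.

Fix a trial and drop the index $k$. Given the sign $\sigma$ and $M^1=m$, the two outcome means differ by

$$d_\sigma(m)=\Phi(m)-\Phi(V)-\sigma\delta(V)(A+B)(V)=\sigma(\delta R)(m)+O(c\varepsilon^2h^{s-1}).\tag{6}$$

We used $m-V=\sigma a(V)$, $\|\delta'\|_\infty\le Cch^{s-1}$ and $\|(\delta R)'\|_\infty\le Cc\varepsilon h^{s-1}$. Since $\varepsilon\le N^{-1/2}\le h$, this difference vanishes for $|m-v_0|>2h$.

Let $n_h$ count the treated units with $|M^1-v_0|\le2h$. Since $nh\ge1$, we have $\mathbb En_h^2\le C(nh)^2$. Viewed as a vector over the treated units,

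$$|d_\sigma|^2\le Cc^2n_h\big(\varepsilon^2h^{2s+2\rho}+\varepsilon^4h^{2s-2}\big).\tag{7}$$

We claim that the Kullback–Leibler divergence contributed by one trial is at most

$$Cc^2\big(\min\{x,x^2\}\,h^{2s+2\rho+1}+n\varepsilon^4\big).\tag{8}$$

**The case $x\ge1$.** Revealing $\sigma$ can only increase the divergence. It then equals $\mathbb E|d_\sigma|^2/2$, and (7) gives (8).

**The case $x<1$.** Condition on the mediator values. The posterior probabilities $p_+,p_-$ of the sign are the same in both models. The outcome vectors are Gaussian mixtures with identity covariance.

Subtract the mixture mean of model 0 from both. The random centers become $u_\sigma$ and $u_\sigma'=u_\sigma+d_\sigma$, where $\mathbb E_\sigma u_\sigma=0$ and $|u_\sigma|,|u_\sigma'|\le C\sqrt x$. Let $f_0,f_1$ be the mixture densities and let $\varphi$ be the standard Gaussian density. Jensen's inequality gives $f_0\ge e^{-Cx}\varphi$. Also

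$$\int\frac{\varphi(y-u)\varphi(y-u')}{\varphi(y)}\,dy=e^{u^\top u'}.$$

Expanding the exponential gives

$$\chi^2(f_1\|f_0)\le C\sum_{j\ge1}\frac{\|\mathbb E_\sigma u_\sigma'^{\otimes j}-\mathbb E_\sigma u_\sigma^{\otimes j}\|^2}{j!}\le C\Big(|\mathbb E_\sigma d_\sigma|^2+x\max_\sigma|d_\sigma|^2\Big).$$

For $j\ge2$ we used $\|u_\sigma'^{\otimes j}-u_\sigma^{\otimes j}\|\le j(C\sqrt x)^{j-1}|d_\sigma|$. By (6),

$$|\mathbb E_\sigma d_\sigma|^2\le Cc^2n_h\big((p_+-p_-)^2\varepsilon^2h^{2s+2\rho}+\varepsilon^4h^{2s-2}\big).$$

The difference $|p_+-p_-|$ is at most the absolute log-likelihood ratio between the two signs. Under either sign, that ratio is a sum of $2n$ independent terms of size $O(\varepsilon)$ and mean $O(\varepsilon^2)$. Hence $\mathbb E(p_+-p_-)^4\le Cx^2$. Cauchy–Schwarz gives $\mathbb E[n_h(p_+-p_-)^2]\le Cnhx$. Since KL is at most $\chi^2$, these bounds and (7) prove (8).

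**Conclusion.** Sum (8) over the independent trials. We have $K\min\{x,x^2\}\le2N$, $Nh^{2s+2\rho+1}=1$ and $Kn\varepsilon^4\le h_*\le1$. So the total divergence is at most $Cc^2$. By Pinsker's inequality, a small $c$ makes the total variation distance between the two prior mixtures at most $\alpha$.

Any estimator therefore misses by half the separation, under one of the mixtures, with probability at least $(1-\alpha)/2\ge1/3$. Any honest interval contains both parameter values, under mixture 0, with probability at least $1-3\alpha$. A bound that holds on average over the signs holds for some choice of signs. This proves Theorem 3. ∎

**Proof of Theorem 1(b).** Let $\delta$ be a fixed small smooth bump supported in the interval and positive at its midpoint. Choose an Auerbach basis, in the supremum norm, of the span of the restricted profiles. Split it into two groups of at most $r$ functions. This writes $a_k=A_k+B_k$ on the interval, with each part in a fixed space of dimension at most $r$ and bounded by $r\varepsilon$.

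Use the two models above with all $\sigma_k=1$. Reveal $V$, which can only increase the divergence. The control arms agree, and the treated means differ by

$$\Phi(V+a_k(V))-\Phi(V)-\delta(V)a_k(V)=O(\varepsilon^2).$$

The total divergence is at most $CKn\varepsilon^4\le Ch_*$, which tends to zero. ∎

## Appendix D: Proof of Theorem 4

As in Lemma 2, $\mathbb E\|G-\bar G\|^2\le C/N$. So with probability at least $1-2\alpha$, both (2) and $\|G-\bar G\|\le CN^{-1/2}$ hold. By Lemma 1 and (1),

$$\Big|G\lambda_I-\bar G\int_I\lambda\Big|\le C\big(|I|N^{-1/2}+n^{-1/2}\big)\le C\eta\sqrt{|I|},\qquad I\in\mathcal I.$$

Let $f\in\mathcal C$, let $S$ attain $Q(f)$, and let $\Pi$ be the projection onto $S^\perp$. Put $\delta=b-f$. Extending to all intervals as in Appendix B gives

$$\Big|\Pi\int_I(\delta z+\bar G\lambda)\Big|\le C\eta\sqrt{|I|+h_0},\qquad I\subset\mathcal W.\tag{9}$$

Write $w=\|\delta\|_*$ and $\vartheta=\|\Pi\bar G\|$. Apply (9) to $I_1,\dots,I_r$, and bound $\int\delta z$ by (3). The second singular-value condition gives

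$$\vartheta\le C(w+\eta).\tag{10}$$

By Theorem 2, $w\to0$, so $\vartheta\le\kappa_0/2$ for large $N$.

The matrix $[z(v),\bar G]$ has $r+1$ columns. It lies within $|\Pi z(v)|+\vartheta$ of its projection onto $S$, which has rank at most $r$. The first singular-value condition therefore gives $|\Pi z(v)|\ge\kappa_0/2$.

Hence $y=\Pi z/|\Pi z|^2$ is bounded and Lipschitz on $\mathcal W$, and

$$\delta=y^\top\Pi(\delta z+\bar G\lambda)-y^\top\Pi\bar G\lambda.$$

By (3) and (9),

$$\Big|\int_I\delta\Big|\le C\eta\sqrt{|I|+h_0}+C\vartheta|I|.\tag{11}$$

On each of finitely many windows covering $\mathcal W$, apply Lemma 3 to the sum of $S$ and the column space of $\bar G$. Then (9) gives $|\int_I\delta\pi|\le C\eta$ for all intervals.

Fix a small constant $t<\min\{1,\kappa'\}$. The set $\{|\pi|\le t\}$ consists of at most $2r$ intervals, of total length at most $Ct^{1/(2r)}$. Use (11) on this set, and use (3) with $\psi=1/\pi$ on its complement. Together with (10), this gives

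$$w\le C_t\eta+Ct^{1/(2r)}\vartheta\le C_t\eta+C't^{1/(2r)}(w+\eta),$$

where $C'$ does not depend on $t$. Choose $t$ so that $C't^{1/(2r)}\le1/2$. Then $w\le C\eta$, and so $\vartheta\le C\eta$.

Finally take $h=\eta^{2/(2s+1)}$, which is at least $h_0$. On intervals of length $h$, (11) gives $|\int_I\delta|\le C\eta\sqrt h=Ch^{s+1}$. Lemma 4(a), with $\pi\equiv1$ and $\rho=0$, gives $\|\delta\|_\infty\le Ch^s$. ∎
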